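# A Percolation Bound and a Square-Root Law for Cache-Aided Broadcast Channels with State Information at Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider coded caching over the $K$-user layered erasure broadcast channel, with states known only to the receivers and at least as many files as users. For non-degraded channels, Reisizadeh, Maddah-Ali and Mohajer gave an upper bound on the source rate and a linear programming (LP) scheme, and left the gap between them open. We prove a new upper bound for every such channel and every cache placement. It charges each user with the caching load of its cluster in a percolation process, and the earlier bound is the case of a path. For the central placement, we match it on a class of tree-structured channels of bounded depth, in the limit of long packets, small tree weights, small overlap between bands and large aggregate cache size.

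For an explicit family of regular trees of unit-capacity users, let the packet length, the arity and the depth grow, in this order. The optimal rate under the central placement then tends to $\mu/((1-\mu)x)$, where $\mu$ is the normalized cache size and $(1-x)e^x=1-\mu$. As $\mu\to0$, this rate behaves as $\sqrt{\mu/2}$, and no placement improves it by more than a factor of $1.33$. In the same limit, the earlier upper bound tends to $1$ and the LP rate behaves as $\mu$. Hence neither is within a constant factor of the optimum. The square-root law also holds for the corresponding Gaussian fading channels at high SNR.

**Index Terms.** Coded caching, broadcast channel, fading, percolation, interference alignment.

## I. Introduction

Coded caching [2] lets one transmission serve many users, each of which removes the unwanted part with the help of its cache. Suppose that many users share a link of unit capacity and that each stores a fraction $\mu$ of the library. For small $\mu$, files can then be delivered at a rate of order $\mu$.

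A wireless transmitter rarely knows the fading states of its users, and their fading laws need not be ordered. Reisizadeh, Maddah-Ali and Mohajer [1] studied this situation on the $K$-user deterministic time-varying broadcast channel ($K$-DTVBC). They found the optimal source rate under the central placement for two users and for degraded channels. For general channels, they derived an upper bound by enhancing the channel to a degraded one, and an achievable rate by allocating signal levels through an LP. The two differ on a three-user example, and they left open which of them is loose.

We show that both can be loose by an unbounded factor on the same channel, and we find the optimal rate there. The reason is that a user who overhears parts of several other users' signals also inherits the interference that those users see. Interference therefore accumulates along a branching process, whereas a degraded enhancement follows a single chain of users.

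**Related Works.** On a shared link with at least as many files as users, the scheme of [2] is optimal among uncoded placements [6], [7], and within a factor of about two in general [8]. For degraded broadcast channels, a general converse is given in [9]. The degraded high-SNR model is solved within a factor of four in [10]. For combination networks, Wan et al. [11] showed that the acyclic index coding bound can be strictly improved. The layered model comes from [3], and its capacity region without caches was found by channel enhancement in [4], [5]. To our knowledge, the bounds of [1] are the best available for the general cache-aided $K$-DTVBC.

Several of our tools have a history. The erasure step in our converse is a form of Shearer's inequality [12], or equivalently the concavity of a multilinear extension along non-negative directions [13]. Coded placements are handled by the averaging over demands used in [8], [14]. Percolation has been used to bound mutual information from above in reconstruction problems [15]; here it bounds interference from below. Our scheme gives each user one factor of a tensor product, as in repair codes for distributed storage [16], and it is blind in the sense of [17]. Nair and Yazdanpanah [18] showed earlier that multi-letter codes can beat superposition coding on a three-receiver product erasure channel.

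**Contributions.**

- Theorem 1 is an upper bound for every $K$-DTVBC and every placement. It contains the upper bound of [1], and it is strictly better on the three-user example of [1].
- Theorem 2 determines the long-packet rate under the central placement for *hierarchical* channels. Its relative error is explicit and, for bounded depth, vanishes when the tree weights and band overlaps are small and $K\mu$ is large.
- Theorem 3 evaluates the optimal rate and both bounds of [1] on large regular trees. This yields the square-root law and the two unbounded gaps.
- Corollary 1 transfers the characterization to Gaussian fading at high SNR.

The matching results are asymptotic, and they use very large numbers of users and signal levels. We do not characterize all non-degraded channels.

**Outline of the Paper.** Section II gives the model and Section III states the results. Section IV describes the scheme. Sections V–VII prove the theorems, and Section VIII concludes. The two lemmas are proved in the appendix.

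**Notation.** We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. Empty sums are $0$ and empty products are $1$. In a rooted tree, $c\prec v$ means that $c$ is a child of $v$. The subtree of $v$ includes $v$, and $h(v)$ is its height, with $h=0$ at the leaves. Entropies are in bits.

## II. Problem Formulation

### A. Channel Model

At time $\tau$ the transmitter sends $X_\tau\in\mathbb F_2^B$. User $k\in[K]$ observes
$$Y_{k,\tau}=\big(L_k[\tau],\,X_\tau(1:L_k[\tau])\big).$$
The states $L_k[\tau]\in\{0,\dots,B\}$ are i.i.d. over time, and the transmitter knows only their laws. Let
$$F_k(\ell)=\mathbb P[L_k\ge \ell],\qquad \Gamma_k=\sum_{\ell=1}^B F_k(\ell).$$
Thus $F_k$ is the complementary cumulative distribution function (CCDF) of user $k$, and $\Gamma_k$ is its point-to-point capacity. We assume $\Gamma_k>0$.

The *$q$-fold channel* is the $K$-DTVBC with states $qL_k$. Equivalently, each level $\ell\in[B]$ carries a packet of $q$ bits, which user $k$ receives when $L_k\ge\ell$. Large $q$ corresponds to high SNR.

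**Definition 1.** Let $0<\varepsilon<1$. A $K$-DTVBC is *$(J,\varepsilon)$-hierarchical* if its users form a rooted tree with at most $J$ layers, and the following hold.

1. Each non-root user $c$ has a weight $\lambda_c\in[0,\varepsilon]$, and $\sum_{c\prec v}\lambda_c\le1$ for every $v$.
2. The excess $E_v=F_v-\sum_{c\prec v}\lambda_cF_c$ is non-negative for every $v$.
3. There are pairwise disjoint, possibly empty, *bands* $\mathcal B_v\subseteq[B]$ such that $\sum_{\ell\in\mathcal B_v}E_v(\ell)\ge(1-\varepsilon)\sum_{\ell\in[B]}E_v(\ell)$ for every $v$.

For instance, the leaves may have most of their capacity on separate ranges of levels, while every other user fades according to a mixture of the laws of many children. We write $\mathcal L_v$ for the union of the bands in the subtree of $v$.

### B. Joint Source-Channel Coding Framework

For $n$ channel uses, the library holds $N\ge K$ independent uniform files $W_1,\dots,W_N$ of $nf$ bits each. Before the demands are known, user $k$ stores a function $C_k$ of the library with at most $nMf$ bits. We set $\mu=M/N$. The users then request distinct files $d_1,\dots,d_K$. The source rate $f$ is *achievable* if, for every such demand, some encoder lets each user $k$ decode $W_{d_k}$ from $(Y_k^n,C_k)$ with vanishing error probability.

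In an *uncoded* placement, each user stores a fixed set of bit positions of every file. We then write $\mu_{\mathcal S}$ for the fraction of positions stored by at least one user in $\mathcal S$.

For an integer $t=K\mu\in[K-1]$, the *central* placement [2] splits each file into equal parts $W_{i,\mathcal T}$ indexed by the $t$-subsets $\mathcal T\subseteq[K]$. The users in $\mathcal T$ store $W_{i,\mathcal T}$. For this placement, $1-\mu_{\mathcal S}=\binom{K-|\mathcal S|}{t}/\binom Kt$. Put $m=(K-t)/(t+1)$, and define the load of $s$ users by
$$R_K(s)=\sum_{i=1}^s\frac{\binom{K-i}{t}}{\binom Kt}=m\left(1-\frac{\binom{K-s}{t+1}}{\binom K{t+1}}\right).\tag{1}$$
For fixed $s$, as $K\to\infty$ and $t/K\to\mu$, this tends to
$$R(s)=\sum_{i=1}^s(1-\mu)^i=\frac{1-\mu}{\mu}\big(1-(1-\mu)^s\big).$$

We denote by $f_{\rm cent}(q)$ the supremum of the achievable rates on the $q$-fold channel under the central placement. We denote by $f_{\rm opt}(q)$ the supremum over all placements, coded or not. Delivery is unrestricted in both.

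The upper bound of [1, Theorem 3] for an uncoded placement is
$$f^\star=\min_{\boldsymbol\omega\ge0}\frac{\sum_\ell\max_k\omega_kF_k(\ell)}{\sum_i\omega_{\pi(i)}\big(1-\mu_{\{\pi(1),\dots,\pi(i)\}}\big)},\tag{2}$$
where $\pi$ sorts the weights in non-increasing order.

The achievable rate $f_{\rm LP}$ of [1, Proposition 2] for the central placement is the largest $f$ for which there are $y_{\ell,\mathcal S}\ge0$, indexed by levels $\ell$ and $(t+1)$-subsets $\mathcal S$, with
$$\sum_{\mathcal S}y_{\ell,\mathcal S}\le1\ \ \text{for all }\ell,\qquad \sum_\ell F_k(\ell)y_{\ell,\mathcal S}\ge \frac{f}{\binom Kt}\ \ \text{for all }\mathcal S\text{ and }k\in\mathcal S.\tag{3}$$
On the $q$-fold channel these two bounds become $qf^\star$ and $qf_{\rm LP}$.

## III. Main Results

We begin with the bound for arbitrary channels. Given numbers $\lambda_{kj}\in[0,1]$ for $k\ne j$, form a random directed graph on the users by keeping each arc $(k,j)$ independently with probability $\lambda_{kj}$. The *cluster* of $v$ is the set of users reachable from $v$. We list it as $k_1=v,k_2,\dots,k_\sigma$ in breadth-first order, breaking ties by index.

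**Theorem 1 (Percolation Bound).** *For any $K$-DTVBC, let $G_1,\dots,G_K$ be CCDFs on $[B]$ such that*
$$G_k(\ell)\ge\max\Big\{F_k(\ell),\ 1-\prod_{j\ne k}\big(1-\lambda_{kj}G_j(\ell)\big)\Big\}\quad\text{for all }k,\ell.\tag{4}$$
*Then, for every user $v$, every achievable rate satisfies*
$$f\cdot\mathbb E\Big[\sum_{i=1}^{\sigma}a_i\Big]\le\sum_{\ell=1}^BG_v(\ell).\tag{5}$$
*For an uncoded placement one may take $a_i=1-\mu_{\{k_1,\dots,k_i\}}$. For an arbitrary placement one may take $a_i=\big(1-\frac{iM}{N-i+1}\big)^+$.*

Theorem 1 is proved in Section V.

**Example 1 (Paths).** Discard the users of weight zero in (2), and order the others so that $\omega_1\ge\omega_2\ge\cdots$. Take $\lambda_{k,k+1}=\omega_{k+1}/\omega_k$, no other arcs, and $G_k=\max_{j\ge k}(\omega_j/\omega_k)F_j$. Then (4) holds, and user $k$ lies in the cluster of user $1$ with probability $\omega_k/\omega_1$. Hence (5) gives exactly the bound (2).

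**Example 2 (Three Users).** Example 2 of [1] uses the central placement with $\mu=1/3$ and
$$F_1=(0.9,0.3,0.3),\quad F_2=(0.7,0.4,0.4),\quad F_3=(0.5,0.5,0.5).$$
There $f_{\rm LP}=1.5$ and $f^\star\approx1.61$. Take $\lambda_{21}=2/3$, $\lambda_{23}=1/2$, no other arcs, and $G_k=F_k$. Condition (4) holds because $1-0.4\cdot0.75=0.7$ and $1-0.8\cdot0.75=0.4$. The cluster of user $2$ has at least two users with probability $5/6$. Thus $f\,(\frac23+\frac56\cdot\frac13)\le\frac32$, that is, $f\le27/17<1.589$. The bound (2) is therefore not tight in this example.

The next theorem shows that the percolation bound is asymptotically achievable on hierarchical channels.

**Theorem 2 (Hierarchical BC).** *Consider a $(J,\varepsilon)$-hierarchical channel and an integer $t=K\mu\in[K-1]$. Define, from the leaves upward,*
$$x_v=1-(1-\mu)\exp\Big(-\sum_{c\prec v}\lambda_cx_c\Big),\qquad\text{and let}\quad \hat f=\frac{t+1}{K-t}\,\min_v\frac{\Gamma_v}{x_v}.\tag{6}$$
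*Then $f_{\rm cent}(q)\le q\hat f$ for every $q$, and*
$$\liminf_{q\to\infty}\frac{f_{\rm cent}(q)}q\ge\big(1-2J\varepsilon-4t^{-1/3}\big)\hat f.\tag{7}$$

Theorem 2 is proved in Section VI.

For $\Delta,J\ge2$, define the *regular tree channel* as follows. Its users form the complete $\Delta$-ary tree with $J$ layers. The leaves are numbered $b=1,\dots,\Delta^{J-1}$. The state of leaf $b$ equals $\Delta^b$ with probability $\Delta^{-b}$, and equals $0$ otherwise. The law of every other user is the uniform mixture of the laws of its children.

All users have $\Gamma_v=1$. The channel is $(J,1/\Delta)$-hierarchical, with $\lambda_c=1/\Delta$, with $\mathcal B_b=\{\Delta^{b-1}+1,\dots,\Delta^b\}$ at the leaves, and with empty bands elsewhere.

Let $\sigma_J$ be the number of individuals in the first $J$ generations of a Galton–Watson process with Poisson$(1)$ offspring, where the ancestor is the first generation. Note that $\mathbb E\sigma_J=J$.

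**Theorem 3 (Square-Root Law).** *Fix $\mu\in(0,1)$ and consider the regular tree channel with normalized cache size $\lfloor\mu K\rfloor/K$. Let first $q\to\infty$, taking either upper or lower limits, and then $\Delta\to\infty$.*

*(i) For the central placement and every $J\ge2$,*
$$f^\star\to\frac1{R(1)},\qquad \frac{f_{\rm cent}(q)}q\to\frac1{\mathbb E R(\sigma_J)},\qquad f_{\rm LP}\to\frac1{R(\mathbb E\sigma_J)}.\tag{8}$$

*(ii) As $J\to\infty$, these three limits tend respectively to*
$$\frac1{1-\mu},\qquad\frac{\mu}{(1-\mu)x_*},\qquad\frac\mu{1-\mu},$$
*where $x_*\in(0,1)$ solves $(1-x)e^x=1-\mu$. The middle expression is $(1+o(1))\sqrt{\mu/2}$ as $\mu\to0$.*

*(iii) For arbitrary placements, the upper limit of $f_{\rm opt}(q)/q$, taken over $q$, then $\Delta$, then $J$, is at most*
$$\Big(\frac{3\sqrt\pi}4+o(1)\Big)\sqrt{\mu/2}\qquad\text{as }\mu\to0.$$

Here $3\sqrt\pi/4<1.33$. In this limit, $f^\star$ for the central placement exceeds the best rate of any placement by a factor of order $\mu^{-1/2}$. The LP rate falls short of the optimum by a factor of the same order.

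**Corollary 1 (Gaussian Fading).** *Replace the $q$-fold channel by the real channel with outputs $2^{qL_k}X+Z_k$, unit power, standard Gaussian noise, and $L_k$ known to receiver $k$. Under the assumptions of Theorem 2, the bound (7) still holds, and $\limsup_{q\to\infty} f_{\rm cent}(q)/q\le\hat f$. The statements of Theorem 3 about $f_{\rm cent}$ and $f_{\rm opt}$ also still hold.*

Theorem 3 and Corollary 1 are proved in Section VII.

## IV. An Achievable Scheme: Tensor-Product Alignment

### A. From Files to an Array

Under the central placement, it suffices to deliver the message $\bigoplus_{k\in\mathcal S}W_{d_k,\mathcal S\setminus\{k\}}$ to the users of each $(t+1)$-subset $\mathcal S$ [2]. These messages have equal rates, which sum to $mf$.

We place them in an array with one axis per user. Fix a rational $p\in(0,1]$ and an integer $\nu$ such that $p\nu$ is an integer. The array has entries $w_{\mathbf i}$ for $\mathbf i\in[\nu]^K$, and user $k$ wants the entries with $i_k\le p\nu$.

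Suppose that every entry can be delivered reliably to the users that want it, all entries at the same rate. If an entry is wanted by at least $t+1$ users, divide its rate equally among the $(t+1)$-subsets of those users. By symmetry, every $\mathcal S$ obtains the same rate. Hence we achieve
$$f=\frac{\zeta}{m}\times(\text{total rate of the array}),\qquad \zeta=\mathbb P[\mathrm{Bin}(K,p)\ge t+1].\tag{9}$$

### B. The Alignment Code

The code is built from the leaves upward, and the code of a subtree acts only on the axes of its own users. Suppose that user $v$ overhears, from the code of each child $c$, a number of symbols equal to a fraction $\alpha_c$ of the array. Different children act on different axes. These symbols therefore span at most a fraction $1-\prod_c(1-\alpha_c)$ of the array, rather than $\sum_c\alpha_c$, whichever packets happen to arrive.

We fill the unused dimensions by adding masks that carry the data of $v$. The descendants of $v$ remove the masks with the help of short *keys*, which are sent separately.

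In the next lemma, $r_v(\ell)$ is the number of packets that $v$ uses on level $\ell$. The number $\phi_v(\ell)$ is the length of these packets, relative to the array, once $v$ has been added to the code.

**Lemma 1.** *Consider a tree of users with disjoint bands, an integer $T\ge1$ and a rational $p\in(0,1]$. For each $v$ and $\ell\in\mathcal L_v$, let $r_v(\ell)\in\{0,\dots,T\}$ and let $\phi_v(\ell)\ge0$ be rational. Assume that for every $v$:*

*(a) $\phi_v(\ell)\ge\phi_c(\ell)$ for all $c\prec v$ and $\ell\in\mathcal L_c$;*

*(b) $\alpha_c:=\sum_{\ell\in\mathcal L_c}r_v(\ell)\phi_c(\ell)\le1$ for all $c\prec v$;*

*(c) $\sum_{\ell\in\mathcal L_v}r_v(\ell)\phi_v(\ell)\ge1-(1-p)\prod_{c\prec v}(1-\alpha_c)$.*

*Let $\nu$ be any common denominator of $p$ and all $\phi_v(\ell)$, and put $D=\nu^K$. Then there is a finite field $\mathbb F$ of characteristic two, with $|\mathbb F|\ge T$, and a linear encoding of arrays $w\in\mathbb F^{[\nu]^K}$ into*

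- *$T$ packets for each $\ell\in\mathcal L_{\rm root}$, each of $\phi_{\rm root}(\ell)D$ symbols, and*
- *a key $\kappa_{v,\ell}$ for each $v$ and $\ell\in\mathcal L_v$, made of $r_v(\ell)$ packets of $\phi_v(\ell)D$ symbols,*

*with the following property. Every user $u$ can recover its entries from any $r_u(\ell)$ packets of each level $\ell\in\mathcal L_u$, together with the keys $\kappa_{v,\ell}$ for which $\ell\in\mathcal L_u$ and $v$ is a proper ancestor of $u$.*

The proof is in the appendix.

## V. Proof of Theorem 1

The following lemma replaces one receiver by a random set of other receivers. Its proof is in the appendix.

**Lemma 2.** *Consider memoryless channels from $X$ to $Y_k$ and to $Y_j$, $j\in\mathcal J$, whose outputs are conditionally independent given the input. Obtain $Y_j'$ from $Y_j$ by keeping each letter independently with probability $\lambda_j$ and erasing it otherwise. Suppose that the channel from $X$ to $(Y'_j)_{j\in\mathcal J}$ is stochastically degraded with respect to the channel from $X$ to $Y_k$. Let $\mathcal A$ contain each $j\in\mathcal J$ independently with probability $\lambda_j$. Then*
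$$I(X^n;Y_k^n\mid U)\ge\mathbb E_{\mathcal A}\,I(X^n;Y_{\mathcal A}^n\mid U)$$
*for every $U$ that is conditionally independent of these outputs given $X^n$.*

Fix a demand and a sequence of codes with vanishing error probability. Give each user $k$ the stronger channel with CCDF $G_k$, from which it can simulate its original channel. Each user's error probability depends only on its own marginal channel, so we may take the state sequences of different users to be independent. From now on $Y_k$ denotes the enhanced output. Fano's inequality gives $H(W_{d_k}\mid Y_k^n,C_k)\le n\epsilon_n$, with $\epsilon_n\to0$.

We first check the hypothesis of Lemma 2 for any $k$, any $\mathcal J\subseteq[K]\setminus\{k\}$ and $\lambda_j=\lambda_{kj}$. In one channel use, let $L'$ be the largest state among the unerased outputs, or $0$ if all are erased. By (4),
$$\mathbb P[L'\ge\ell]=1-\prod_{j\in\mathcal J}\big(1-\lambda_{kj}G_j(\ell)\big)\le G_k(\ell).$$
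User $k$ can therefore draw the states and erasure indicators of $\mathcal J$ with their correct joint law, coupled so that $L'$ never exceeds its own state. It then knows all the bits needed to produce $(Y'_j)_{j\in\mathcal J}$. This is the required degradation.

Now explore the cluster of $v$ in breadth-first order. Step $i$ processes user $k_i$ and reveals its arcs to the users not yet discovered. Let $\mathcal Q_i$ be the set of discovered but unprocessed users after step $i$, so that $\mathcal Q_0=\{v\}$ and $\mathcal Q_\sigma=\varnothing$. For a fixed history of the exploration, define
$$U_i=\big(C_{k_j},W_{d_{k_j}}\big)_{j\le i},\qquad \Phi_i=I(X^n;Y^n_{\mathcal Q_i}\mid U_i),\qquad H_i=H(W_{d_{k_i}}\mid U_{i-1},C_{k_i}).$$

Fix the history before step $i\le\sigma$, and write $k=k_i$ and $\mathcal Q=\mathcal Q_{i-1}$. The outputs depend on the library only through $X^n$, and $k\in\mathcal Q$. The chain rule and Fano's inequality give
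$$\Phi_{i-1}=I(C_k,W_{d_k},X^n;Y^n_{\mathcal Q}\mid U_{i-1})\ge H_i-n\epsilon_n+I(X^n;Y^n_{\mathcal Q}\mid U_i).\tag{10}$$

Put $\mathcal Q'=\mathcal Q\setminus\{k\}$. Apply Lemma 2 with $\mathcal J$ the set of undiscovered users and $U=(U_i,Y^n_{\mathcal Q'})$. This yields
$$\begin{aligned}I(X^n;Y^n_{\mathcal Q}\mid U_i)&=I(X^n;Y^n_{\mathcal Q'}\mid U_i)+I(X^n;Y_k^n\mid U_i,Y^n_{\mathcal Q'})\\&\ge\mathbb E_{\mathcal A}\,I(X^n;Y^n_{\mathcal Q'\cup\mathcal A}\mid U_i).\end{aligned}\tag{11}$$

The set $\mathcal A$ has the law of the set of users discovered in step $i$. So the last term in (11) is the conditional expectation of $\Phi_i$ given the history. The exploration has at most $K$ steps and $\Phi_\sigma=0$. Combining (10) and (11), taking expectations and summing over the steps, we obtain
$$\mathbb E\sum_{i=1}^\sigma H_i-Kn\epsilon_n\le\Phi_0=I(X^n;Y_v^n)\le n\sum_\ell G_v(\ell).\tag{12}$$

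For an uncoded placement, $H_i=(1-\mu_{\{k_1,\dots,k_i\}})nf+o(n)$, and (5) follows.

For an arbitrary placement, average (12) over a uniformly random vector of distinct demands. Neither the caches nor the exploration depend on the demands. Fix $k_1,\dots,k_i$ and the demands of the first $i-1$ of these users. Then $d_{k_i}$ is uniform over the remaining $N-i+1$ files. Given $(U_{i-1},C_{k_i})$, these files have joint entropy at least $(N-i+1)nf-inMf$. By subadditivity and $H_i\ge0$, the average of $H_i$ is at least $nf\big(1-\frac{iM}{N-i+1}\big)^+$. This gives (5) again. $\square$

## VI. Proof of Theorem 2

### A. Converse

Apply Theorem 1 to the $q$-fold channel, with $\lambda_{vc}=\lambda_c$ for $c\prec v$, no other arcs and no enhancement. Condition (4) holds because
$$1-\prod_{c\prec v}(1-\lambda_cF_c)\le\sum_{c\prec v}\lambda_cF_c\le F_v.$$

Let $\sigma(v)$ be the size of the cluster of $v$. By (1), $R_K(s)\ge m(1-(1-\mu)^s)$. Hence $fmz_v\le q\Gamma_v$, where $z_v=1-\mathbb E(1-\mu)^{\sigma(v)}$. The subtrees of the children percolate independently, so
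$$z_v=1-(1-\mu)\prod_{c\prec v}(1-\lambda_cz_c).$$
Since $1-a\le e^{-a}$, induction from the leaves gives $z_v\ge x_v$. Therefore $f\le q\hat f$.

### B. Achievability

We may assume $2J\varepsilon+4t^{-1/3}<1$. Set $t'=\lceil t^{2/3}\rceil$ and $p=\min\{1,(t+t')/K\}$. Then $p\ge\mu$ and
$$\frac\mu p\ge1-2t^{-1/3},\qquad\zeta\ge1-2t^{-1/3}.\tag{13}$$
The first inequality follows from $t'\le2t^{2/3}$. The second is trivial if $p=1$. Otherwise Chebyshev's inequality gives $1-\zeta\le(t+t')/t'^2\le2t^{-1/3}$.

*Step 1: Rational reception rates.* Choose rationals $\tilde\lambda_c\in[0,\lambda_c]$ and $\tilde E_v(\ell)\in[0,E_v(\ell)]$, with $\tilde E_v(\ell)<E_v(\ell)$ whenever $E_v(\ell)>0$. Define
$$\theta_v(\ell)=\tilde E_v(\ell)\ \text{ for }\ell\in\mathcal B_v,\qquad\theta_v(\ell)=\tilde\lambda_c\theta_c(\ell)\ \text{ for }\ell\in\mathcal L_c,\ c\prec v.$$

Unrolling Definition 1 gives $F_v=\sum_u\lambda_{v\to u}E_u$. Here $u$ runs over the subtree of $v$, and $\lambda_{v\to u}$ is the product of the weights on the path from $v$ to $u$, excluding $v$. Consequently,
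$$\theta_v(\ell)=0\quad\text{or}\quad\theta_v(\ell)<F_v(\ell).\tag{14}$$
By the third condition of Definition 1, for any small $\eta>0$ the rationals can be chosen so that
$$\Theta_v:=\sum_{\ell\in\mathcal L_v}\theta_v(\ell)\ge(1-\varepsilon-\eta)\Gamma_v\quad\text{for all }v.\tag{15}$$

*Step 2: The dimension needed by each user.* Define rationals $y_v\in(0,1]$ by
$$y_v=\max\Big\{\sum_{c\prec v}\tilde\lambda_cy_c,\ \ 1-(1-p)\prod_{c\prec v}(1-\tilde\lambda_cy_c)\Big\}.\tag{16}$$
We claim that
$$y_v\le\beta_vx_v,\qquad\text{where }\beta_v=\frac p\mu(1-\varepsilon)^{-h(v)}\ge1.\tag{17}$$

Put $s_v=\sum_{c\prec v}\lambda_cx_c$ and $g(s)=1-(1-\mu)e^{-s}$, so that $x_v=g(s_v)$. The function $g$ is increasing and concave, with $g(0)>0$ and $g(1)<1$. It has a unique fixed point $x_*\in(0,1)$, and $s\le g(s)\le x_*$ on $[0,x_*]$. Since sibling weights sum to at most one, induction gives $s_v\le x_v\le x_*$.

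Assume (17) for the children of $v$. Then $\sum_c\tilde\lambda_cy_c\le(1-\varepsilon)\beta_vs_v$, so the first term in (16) is at most $\beta_vx_v$. For $0\le a\le\varepsilon$ we have $1-a\ge e^{-a/(1-\varepsilon)}$, so the product in (16) is at least $e^{-\beta_vs_v}$. By concavity of $1-e^{-s}$, the second term is at most
$$p+(1-p)(1-e^{-\beta_vs_v})\le\beta_v\mu+(1-\mu)\beta_v(1-e^{-s_v})=\beta_vx_v.$$
This proves (17).

*Step 3: Packet lengths.* Let $\rho=\min_v\Theta_v/y_v$. We choose rationals $\psi_v(\ell)\in[0,1]$ for $\ell\in\mathcal L_v$, from the leaves upward, such that
$$\psi_v\ge\psi_c\text{ on }\mathcal L_c\ \text{ for }c\prec v,\qquad\sum_{\ell\in\mathcal L_v}\theta_v(\ell)\psi_v(\ell)=\rho y_v.\tag{18}$$
Taking $\psi_c$ on each $\mathcal L_c$ and $0$ on $\mathcal B_v$ makes the sum equal to $\rho\sum_c\tilde\lambda_cy_c\le\rho y_v$. Taking $1$ everywhere makes it $\Theta_v\ge\rho y_v$. A rational convex combination of these two choices satisfies (18).

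Let $T$ be a common denominator of all $\theta_v(\ell)$, and set
$$r_v(\ell)=T\theta_v(\ell),\qquad\phi_v(\ell)=\frac{\psi_v(\ell)}{\rho T}.$$
Then $\alpha_c=\tilde\lambda_cy_c$ and $\sum_\ell r_v(\ell)\phi_v(\ell)=y_v$. So (16) and (18) give conditions (a)–(c) of Lemma 1.

Apply the lemma with $\nu$ also a multiple of the denominator of $1/(\rho T)$. Every packet, including every key packet, then has at most $q_0=D\log_2|\mathbb F|/(\rho T)$ bits. The array has $\rho Tq_0$ bits. On the $q$-fold channel we run $\lfloor q/q_0\rfloor$ copies of this code in parallel.

*Step 4: Transmission.* A block begins with $T$ channel uses that carry the packets. It continues with one phase of $\lceil\varepsilon T\rceil$ channel uses for each depth $0,\dots,J-2$. At a given depth, at most one user $v$ has $\ell\in\mathcal L_v$. In the phase of that depth, level $\ell$ carries a Reed–Solomon encoding of $\kappa_{v,\ell}$, any $r_v(\ell)$ packets of which determine the key.

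In the first $T$ channel uses, user $u$ needs $T\theta_u(\ell)$ packets on level $\ell\in\mathcal L_u$. In the phase of a proper ancestor $v$, it needs $T\theta_v(\ell)\le\varepsilon T\theta_u(\ell)$ packets on that level. Fix a small $\gamma>0$. By (14) and the law of large numbers, for large $T$ all these requirements are met with probability at least $1-\gamma$. In that event every user recovers its entries.

Whether the requirements are met depends only on the states, and is independent from block to block. We protect each bit position of the array, across many blocks, by a binary code of relative distance $5\gamma$. By the Gilbert–Varshamov bound its rate can approach $1-H_2(5\gamma)$, where $H_2$ is the binary entropy function. With probability tending to one, at most a fraction $2\gamma$ of the blocks fail, and all errors are corrected.

*Step 5: The rate.* Let $q\to\infty$, then $T\to\infty$, then $\gamma\to0$. By (9),
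$$\liminf_{q\to\infty}\frac{f_{\rm cent}(q)}q\ge\frac{\zeta\rho}{m(1+(J-1)\varepsilon)}.$$
By (15) and (17),
$$\frac\rho m\ge(1-\varepsilon-\eta)(1-\varepsilon)^{J-1}\frac\mu p\,\hat f.$$
Now let $\eta\to0$, and use (13) together with $(1-\varepsilon)^J/(1+(J-1)\varepsilon)\ge1-2J\varepsilon$. This proves (7). $\square$

## VII. Proof of Theorem 3 and Corollary 1

In Sections VII-A to VII-C, $t=\lfloor\mu K\rfloor$ and $\mu'=t/K$. As $\Delta\to\infty$, we have $t\to\infty$ and $\mu'\to\mu$.

### A. The Optimal Rate

Let $x^{(0)}=0$ and $x^{(j+1)}=1-(1-\mu)e^{-x^{(j)}}$. This sequence is increasing. On the regular tree channel, $x_v$ in (6) tends to $x^{(h(v)+1)}$, and the error terms in (7) vanish as $\Delta\to\infty$. Theorem 2 therefore gives
$$\frac{f_{\rm cent}(q)}q\to\frac{\mu}{(1-\mu)x^{(J)}}.$$
Conditioning on the offspring of the ancestor shows that $x^{(J)}=1-\mathbb E(1-\mu)^{\sigma_J}$. This proves the middle limit in (8).

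As $J\to\infty$, $x^{(J)}$ increases to the fixed point $x_*$. Since $(1-x)e^x=1-x^2/2+O(x^3)$, we have $x_*\sim\sqrt{2\mu}$ as $\mu\to0$. Thus (ii) follows from (i).

For (iii), apply the arbitrary-placement form of Theorem 1 at the root, with the arcs of Section VI-A. The cluster consists of the first $J$ generations of a branching process with $\mathrm{Bin}(\Delta,1/\Delta)$ offspring. Its size converges in law to $\sigma_J$ as $\Delta\to\infty$. Since $N\ge K\to\infty$, we also have $a_i\to(1-i\mu)^+$ for each $i$. By Fatou's lemma, the upper limit in (iii) is at most the reciprocal of
$$\sum_{i\ge1}\mathbb P[\sigma_\infty\ge i]\,(1-i\mu)^+,\tag{19}$$
where $\sigma_\infty$ is the total progeny.

The total progeny has the Borel law $\mathbb P[\sigma_\infty=i]=e^{-i}i^{i-1}/i!$ [19]. Stirling's formula gives $\mathbb P[\sigma_\infty\ge i]\sim\sqrt{2/(\pi i)}$. As $\mu\to0$, the sum (19) is therefore asymptotic to
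$$\sqrt{\frac2{\pi\mu}}\int_0^1\frac{1-s}{\sqrt s}\,ds=\frac43\sqrt{\frac2{\pi\mu}}.$$
This proves (iii).

### B. The Enhancement Bound

Putting all the weight on one user gives $f^\star\le1/(1-\mu')$.

For the reverse inequality, fix $\boldsymbol\omega$, let $s=\lceil1/\mu'\rceil$, and select the users $\pi(1),\dots,\pi(s)$. We may assume $\Delta>s$. Assign each leaf to the lowest selected user whose subtree contains it, if there is one.

A selected user $k$ loses at most a fraction $1/\Delta$ of its leaves to each selected proper descendant. Also, $F_k$ is the average of the CCDFs of its leaves. So the sum of $F_k$ over the bands of its assigned leaves is at least
$$\Big(1-\frac1\Delta\Big)\Big(1-\frac{s-1}\Delta\Big)\ge1-\frac s\Delta.$$
These sets of levels are disjoint for different selected users. The numerator of (2) is thus at least $(1-s/\Delta)\sum_{i\le s}\omega_{\pi(i)}$.

The denominator is at most $(1-\mu')\sum_i\omega_{\pi(i)}(1-\mu')^{i-1}$. The coefficients $(1-\mu')^{i-1}$ lie in $[0,1]$ and sum to at most $s$. Since the weights are sorted, the denominator is at most $(1-\mu')\sum_{i\le s}\omega_{\pi(i)}$. Hence
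$$\frac{1-s/\Delta}{1-\mu'}\le f^\star\le\frac1{1-\mu'},$$
which proves the first limit in (8).

### C. The LP Rate

Take a feasible point of (3), and put $e_k(\mathcal S)=\sum_\ell F_k(\ell)y_{\ell,\mathcal S}$. At a non-leaf user, $e_k(\mathcal S)$ is the average of its values at the children. It is therefore a non-negative martingale along a uniformly random path from the root to a leaf. Stopping at the first user in $\mathcal S$ gives
$$e_{\rm root}(\mathcal S)\ge\frac f{\binom Kt}\,\mathbb P[\text{the path meets }\mathcal S].$$
By (1), every such path meets exactly $\binom KtR_K(J)$ sets $\mathcal S$. Summing over $\mathcal S$ and using $\sum_{\mathcal S}e_{\rm root}(\mathcal S)\le1$ gives $f_{\rm LP}\le1/R_K(J)$.

Conversely, divide each level of $\mathcal B_b$ equally among the sets $\mathcal S$ that meet the path to leaf $b$. If $k\in\mathcal S$, then $\mathcal S$ has a share of the band of every leaf in the subtree of $k$. So (3) holds with $f=(1-1/\Delta)/R_K(J)$. Therefore $f_{\rm LP}\to1/R(J)$, and Theorem 3 is proved. $\square$

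### D. Gaussian Fading

For the converse, enhance the SNR of user $v$ to $K^{h(v)}4^{qL_v}$, and take the states and noises of different users to be independent. Given the states, several independent Gaussian observations of $X$ are equivalent to one observation whose SNR is the sum of their SNRs.

Erase the output of each child $c$ of $v$ with probability $1-\lambda_c$. The remaining SNRs sum to at most $K^{h(v)}4^{qL'}$, with $L'$ defined as in Section V. As in Section VI-A, $L'$ is stochastically at most $L_v$. So the degradation hypothesis of Lemma 2 holds, and the argument of Section V applies with
$$\Phi_0\le\frac n2\,\mathbb E\log_2\big(1+K^{J}4^{qL_v}\big)\le n\Big(q\Gamma_v+\frac12\log_2(2K^J)\Big).$$
The additional term does not depend on $q$. Both converses therefore hold after division by $q\to\infty$.

For achievability, fix an integer $q_1$ and take $q>q_1$. Represent packets of $q-q_1$ bits by integers $0\le b_\ell<2^{q-q_1}$, and send
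$$X=\sum_{\ell=1}^Bb_\ell\,2^{q_1-q\ell}\in[0,1).$$
In state $L$, the value $2^{qL}X$ is the sum of a number in $[0,1)$ and a multiple of $2^{q_1}$ that determines $b_1,\dots,b_L$. Rounding to the nearest multiple of $2^{q_1}$ recovers these packets unless $|Z_k|\ge2^{q_1-1}-1$.

For fixed $T$, choose $q_1$, independently of $q$, so that this event occurs anywhere in a block with probability at most $\gamma$. The event does not depend on the data. Steps 4 and 5 of Section VI-B then apply with $2\gamma$ in place of $\gamma$, and $(q-q_1)/q\to1$. $\square$

## VIII. Conclusion

We bounded the source rate of every cache-aided $K$-DTVBC in terms of the expected caching load of a percolation cluster. Under the central placement, a blind alignment scheme attains this bound asymptotically on hierarchical channels with long packets. On large, deep regular trees the cluster is critical, and the optimal rate is of order $\sqrt\mu$ for small caches. This is the order of the geometric mean of the two bounds of [1], so neither of them is order-optimal.

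The exact rate of a general non-degraded channel is not determined here, and neither is that of Example 2. We also do not know whether short packets suffice for the square-root law, or whether a placement adapted to the tree can recover part of the factor $3\sqrt\pi/4$.

## Appendix: Proof of Lemmas

*Proof of Lemma 1.* We work over the algebraic closure $\overline{\mathbb F}$ of $\mathbb F_2$. Fix distinct elements $\xi_1,\dots,\xi_T$. These elements and the finitely many coefficients of the final code lie in a finite subfield, which we take as $\mathbb F$.

Let $\mathcal D_v$ be the space of arrays with one axis of length $\nu$ for each user in the subtree of $v$. Thus
$$\mathcal D_v=\overline{\mathbb F}^{\,\nu}\otimes\bigotimes_{c\prec v}\mathcal D_c.$$
Put $D_v=\dim\mathcal D_v$. We prove the statement for the subtree of $v$, with $D_v$ in place of $D$, assuming it for the children of $v$. A leaf is the case with no children.

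*Encoding.* For each child $c$, apply its code to every fiber of $w\in\mathcal D_v$ along $\mathcal D_c$. In other words, tensor its encoding maps with the identity on all other factors. The resulting packets on level $\ell\in\mathcal L_c$ have $\phi_c(\ell)D_v$ symbols, and the resulting keys have the required sizes. By (a), we can pad these packets with zeros to $\phi_v(\ell)D_v$ symbols. On the levels of $\mathcal B_v$, start from all-zero packets.

Write $w=(w^+,w^-)$, where $w^+$ consists of the $pD_v$ entries wanted by $v$. Let the new keys $\kappa_{v,\ell}$, $\ell\in\mathcal L_v$, stacked into one vector, be $Qw^+$. The matrix $Q$ is chosen below. To packet $\tau$ of level $\ell$, add the mask
$$\sum_{j=1}^{r_v(\ell)}\xi_\tau^{\,j-1}\kappa_{v,\ell}(j),$$
where $\kappa_{v,\ell}(j)$ is the $j$th packet of the key.

*Decoding below $v$.* A proper descendant $u$ of $v$ knows $\kappa_{v,\ell}$ for all $\ell\in\mathcal L_u$. It subtracts the masks and, by the induction hypothesis, decodes each fiber. This works for every $Q$.

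*Decoding at $v$.* Fix a choice of $r_v(\ell)$ packets on each level $\ell\in\mathcal L_v$. The observation of $v$ has
$$n_v=D_v\sum_{\ell\in\mathcal L_v}r_v(\ell)\phi_v(\ell)$$
symbols, and it has the form
$$Aw+VQw^+=A^-w^-+(A^++VQ)w^+.$$
Here $A=(A^+,A^-)$ describes the unmasked packets. The $n_v\times n_v$ matrix $V$ is block diagonal, and each block is a Vandermonde matrix tensored with an identity. Hence $V$ is invertible.

Let $A_c$ be the linear map on $\mathcal D_c$ given by the chosen packets of the code of child $c$, before tensoring. It has $\alpha_cD_c$ rows, so $\dim\ker A_c\ge(1-\alpha_c)D_c$. By (b), these lower bounds are non-negative. The map $A$ vanishes on $\overline{\mathbb F}^{\,\nu}\otimes\bigotimes_c\ker A_c$. Restricting the first factor to the $(1-p)\nu$ unwanted indices gives
$$\operatorname{rank}A^-\le(1-p)\Big(1-\prod_{c\prec v}(1-\alpha_c)\Big)D_v.$$
By (c), it follows that $n_v-\operatorname{rank}A^-\ge pD_v$.

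We can therefore choose a matrix $\Pi$ with $pD_v$ independent rows and $\Pi A^-=0$. User $v$ recovers $w^+$ provided that
$$\det(\Pi A^++\Pi VQ)\ne0.$$
Since $\Pi V$ has full row rank, $\Pi VQ$ ranges over all square matrices as $Q$ varies. The determinant is thus a nonzero polynomial in the entries of $Q$. There are finitely many choices of packets and the field is infinite, so a single $Q$ makes all these determinants nonzero. $\square$

*Proof of Lemma 2.* By degradedness and data processing,
$$I(X^n;Y_k^n\mid U)\ge I\big(X^n;(Y_j'^n)_{j\in\mathcal J}\mid U\big).\tag{20}$$

Fix $j\in\mathcal J$. Let $O$ be any collection of outputs, erased or not, of the other channels in $\mathcal J$. Then
$$\begin{aligned}I(X^n;Y_j'^n\mid U,O)&=\lambda_j\sum_{\tau=1}^nI(X^n;Y_{j,\tau}\mid U,O,Y_j'^{\,\tau-1})\\&\ge\lambda_j\sum_{\tau=1}^nI(X^n;Y_{j,\tau}\mid U,O,Y_j^{\tau-1})\\&=\lambda_jI(X^n;Y_j^n\mid U,O).\end{aligned}$$
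The first equality holds because the erasure at time $\tau$ is independent of everything else. For the inequality, note that $Y_{j,\tau}$ is independent of $(U,O,Y_j^{\tau-1},Y_j'^{\,\tau-1})$ given $X^n$. Conditioning also on $Y_j^{\tau-1}$ can therefore only reduce the mutual information, and it makes $Y_j'^{\,\tau-1}$ redundant.

Adding $I(X^n;O\mid U)$ to both sides gives
$$I(X^n;O,Y_j'^n\mid U)\ge(1-\lambda_j)\,I(X^n;O\mid U)+\lambda_j\,I(X^n;O,Y_j^n\mid U).$$
Apply this inequality to the right side of (20) for each $j\in\mathcal J$ in turn. Each application replaces $Y_j'^n$ by the whole of $Y_j^n$ with probability $\lambda_j$, and removes it otherwise. The final expression is $\mathbb E_{\mathcal A}I(X^n;Y^n_{\mathcal A}\mid U)$. $\square$

## References

[1] H. Reisizadeh, M. A. Maddah-Ali, and S. Mohajer, "Cache-aided $K$-user broadcast channels with state information at receivers," arXiv:2301.04753, 2023.

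[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[3] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[4] D. N. C. Tse and R. D. Yates, "Fading broadcast channels with state information at the receivers," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, 2012.

[5] R. D. Yates and D. Tse, "$K$ user fading broadcast channels with CSI at the receivers," in *Proc. Information Theory and Applications Workshop*, 2011.

[6] K. Wan, D. Tuninetti, and P. Piantanida, "An index coding approach to caching with uncoded cache placement," arXiv:2001.04810, 2020.

[7] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

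[8] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, 2019.

[9] S. Saeedi Bidokhti, M. Wigger, and A. Yener, "Benefits of cache assignment on degraded broadcast channels," arXiv:1702.08044, 2017.

[10] E. Lampiris, J. Zhang, O. Simeone, and P. Elia, "Fundamental limits of wireless caching under uneven-capacity channels," arXiv:1908.04036, 2019.

[11] K. Wan, D. Tuninetti, M. Ji, and P. Piantanida, "Combination networks with end-user-caches: Novel achievable and converse bounds under uncoded cache placement," arXiv:1701.06884, 2017.

[12] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, 1986.

[13] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, no. 6, 2011.

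[14] C.-Y. Wang, S. Saeedi Bidokhti, and M. Wigger, "Improved converses and gap results for coded caching," arXiv:1702.04834, 2017.

[15] Y. Polyanskiy and Y. Wu, "Application of the information-percolation method to reconstruction problems on graphs," *Math. Stat. Learn.*, vol. 2, 2020.

[16] V. R. Cadambe, C. Huang, S. A. Jafar, and J. Li, "Optimal repair of MDS codes in distributed storage via subspace interference alignment," arXiv:1106.1250, 2011.

[17] S. A. Jafar, "Blind interference alignment," *IEEE J. Sel. Topics Signal Process.*, vol. 6, no. 3, 2012.

[18] C. Nair and M. Yazdanpanah, "Sub-optimality of superposition coding region for three receiver broadcast channel with two degraded message sets," in *Proc. IEEE Int. Symp. Inf. Theory*, 2017.

[19] M. Dwass, "The total progeny in a branching process and a related random walk," *J. Appl. Probab.*, vol. 6, 1969.
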